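# The Spread of Model Similarities Governs Adaptive Test Set Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Mania, Miller, Schmidt, Hardt, and Recht showed that a test set lasts longer when the models evaluated on it are similar. At fixed similarity and tolerance, their bound allows about $n/\log n$ adaptive evaluations on $n$ examples. We ask how far pairwise similarities can improve this guarantee, and find that the answer depends on their *spread*. If all similarities in a pool of models lie in an interval of small width $\beta$, the worst-case number of safe evaluations is $\Theta(n\min\{\log(1/\beta),n\}/\log n)$, however large the pool is. In particular, equally similar models can be evaluated $\Theta(n^2/\log n)$ times with exact answers and no added noise. We construct pools and attacks that attain these bounds. We also show that if every $r$ models have the Naive Bayes structure of Mania et al., the answer becomes $\Theta(rn^2/\log n)$.

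## 1 Introduction

Benchmarks report exact test errors, and researchers use those numbers to decide which model to try next. In the worst case, about $n$ such rounds exhaust a test set of size $n$. Replication studies have nevertheless found little adaptive overfitting [17].

Mania et al. [15] proposed model similarity as an explanation. Suppose that the losses of any two models an analyst might evaluate agree on at least an $\eta$ fraction of the population. Their argument keeps all test errors within $\varepsilon$ of the population errors for

$$
k\approx \frac{n\varepsilon}{\log n}\,\log\Big(1+\frac{\varepsilon}{1-\eta}\Big) \tag{1}
$$

adaptive evaluations. For fixed $\eta$ and $\varepsilon$, this gains a constant factor over a plain union bound.

In this paper, we show that a second feature of the similarities matters much more. Suppose that they all lie between $\eta$ and $\eta+\beta$. Then $1-\eta$ in (1) can be replaced by $\beta$, even when $\beta$ is exponentially small, and examples show that this is the limit.

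### 1.1 Our contributions

We prove a guarantee in terms of the spread $\beta$ (Theorem 2) and construct attacks (Theorem 4). The two match up to absolute constants when $e^{-n\varepsilon^2}\le\beta\le\varepsilon$. In that range the level $\eta$ drops out of the answer. For smaller $\beta$, including zero, they match up to a factor $O((1-\eta)/\varepsilon)$. We then quantify the value of higher-order structure (Theorem 6).

Table 1 summarizes the results.

| What is known about the pool | Safe adaptive evaluations |
|---|---|
| Similarities at least $\eta$ [15] | $\Omega(n/\log n)$ |
| Similarities in $[\eta,\eta+\beta]$, with $e^{-n}\le\beta\le\varepsilon$ | $\Theta(n\log(1/\beta)/\log n)$ |
| All similarities equal to $\eta$ | $\Theta(n^2/\log n)$ |
| Every $r$ models are Naive Bayes, with $2\le r\le e^{o(n)}$ | $\Theta(rn^2/\log n)$ |

**Table 1.** Worst-case number of evaluations as $n\to\infty$, for fixed $\varepsilon$ and fixed $\eta\in[1/2,1-5\varepsilon]$.

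### 1.2 Related work

The closest work is [15], whose adaptive bound combines a similarity cover with the transcript counting of Dwork et al. [9]. Counting alone cannot give our guarantee. In our example with $\beta=0$, an overfit model can be named with $O(n)$ bits, yet finding one takes order $n^2/\log n$ queries.

Noisy answers support nearly $n^2$ arbitrary queries [4], which is optimal in general [19]. Cohen et al. [7] study attacks on deterministic mechanisms. The Ladder [6] protects a test set by withholding feedback. Allouah and Duchi [2] show that this protection weakens with several evaluation criteria, and ask whether properties of model families can explain reliable reuse. Our guarantee leaves the answers unchanged and restricts only the pool.

Near-orthogonality underlies lower bounds for statistical queries with inexact answers [5]. Those bounds fail for exact empirical answers, which can reveal the sample [1]. Quadratic thresholds also arise in memory lower bounds for learning parities and related classes [13, 16], where the learner sees a stream of fresh examples.

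Our proofs borrow the rectangle property of communication protocols [14], mixtures of betting strategies [8], and capped weights as in smooth boosting [18]. Our attacks combine coin weighing [11] with a standard construction of $r$-wise independent bits [3]. Feldman, Frostig, and Hardt [12] give earlier attacks on unrestricted classifiers.

## 2 Problem setup

The test set $S=(z_1,\dots,z_n)$, with $n\ge2$, is drawn i.i.d. from $\mathcal D$. We identify a classifier with its loss, a *query* $q:\mathcal Z\to\{0,1\}$. Its test error is $\mathbb E_S[q]=\frac1n\sum_iq(z_i)$ and its population error is $\mathbb E_{\mathcal D}[q]$. The *similarity* of two queries is $\mathbb P(q(z)=q'(z))$.

A *pool* is a finite set $\mathcal F$ of queries, of any size, chosen independently of $S$. An analyst who knows $\mathcal D$ and $\mathcal F$ adaptively asks queries $q_1,\dots,q_k$ and receives each $\mathbb E_S[q_t]$ exactly. Given $\varepsilon\in(0,1]$, the analyst *overfits* if

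$$
|\mathbb E_S[q_t]-\mathbb E_{\mathcal D}[q_t]|\ge\varepsilon\quad\text{for some }q_t\in\mathcal F .
$$

Auxiliary queries outside the pool, such as the error on a slice of the data, are allowed and count toward $k$. Taking $\mathcal F$ to be all queries that a fixed analyst might ask recovers the setting of [15, Section 4].

**Definition 1.** An *$(\eta,\beta)$ pool* is a pool in which any two distinct queries have similarity in $[\eta,\eta+\beta]$. In an $(\eta,\beta)$ pool *with $N_0$ exceptions*, each query may have up to $N_0$ partners whose similarity to it exceeds $\eta+\beta$.

Assumption 1 of [15] says that the losses are distributed as $(WX_1,WX_2,\dots)$, for independent bits $W\sim\mathrm{Bernoulli}(p_w)$ and $X_j\sim\mathrm{Bernoulli}(p_x)$. We call a pool *Naive Bayes to order $r$* if every set of at most $r$ of its queries has this law, with common $p_w$ and $p_x$. For $r\ge2$, such a pool has spread zero.

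Throughout, $c$ and $C$ are small and large positive absolute constants, and

$$
\gamma=\max\{1-\eta,\varepsilon\},\qquad \Lambda=n\varepsilon^2/\gamma .
$$

Note that $n\varepsilon^2\le\Lambda\le n\varepsilon$. We read $\log(1+\varepsilon/0)$ as $+\infty$.

## 3 Adaptive classification

We begin with the guarantee. It permits each model to have exponentially many near copies, such as checkpoints from one training run.

**Theorem 2.** Let $\mathcal F$ be an $(\eta,\beta)$ pool with at most $e^{c\Lambda}$ exceptions, and suppose $\Lambda\ge C\log n$. If

$$
k\le c\,\frac{n\varepsilon}{\log n}\,\min\Big\{\log\Big(1+\frac\varepsilon\beta\Big),\ \Lambda\Big\},
$$

then every analyst overfits with probability at most $4e^{-cn\varepsilon^2}$.

To prove it, we subtract the average of the pool from each query. A small spread implies that any average of many of these residuals has small variance. The next lemma converts this property into an adaptive guarantee. Call weights $(w_h)$ *$a$-flat* if $0\le w_h\le e^{-a}$ and $\sum_hw_h\le1$.

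**Lemma 3.** Let $n\ge6$, $a\ge3$, and $\rho\ge40$. Let $\mathcal H$ be a finite indexed family of mean-zero functions $\mathcal Z\to[-\frac12,\frac12]$ such that

$$
\log\mathbb E\exp\Big(\rho\sum_h w_hh(z)\Big)\le\frac{\rho a}{4n}\quad\text{for all $a$-flat }w. \tag{2}
$$

If an analyst asks $k\ge1$ queries, where $k\log(n+1)\le\rho a/24$, and then selects $\hat h\in\mathcal H$, we have

$$
\mathbb P\Big(\sum_i\hat h(z_i)\ge\max\Big\{64a,\ 16\sum_i\hat h(z_i)^2\Big\}\Big)\le10ke^{-a}. \tag{3}
$$

The idea is to split the test set into three blocks. Each answer is a sum of three block counts, and the blocks stay independent if these counts are revealed one at a time. At any moment, each block has a short list of functions that might be biased on it. When a function first enters one list, it is still unlikely to be biased on the other two blocks. The product of those two probabilities is small enough for a union bound over the list. Both proofs are in Appendix A.

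A finer similarity cover does not yield this improvement. In an $(\eta,0)$ pool, a cover at disagreement radius below $(1-\eta)/2$ needs a separate element for every model. The two approaches can, however, be combined. If $\mathcal F$ is a union of $N$ pools that each satisfy Theorem 2, then the failure probability is at most $4Ne^{-cn\varepsilon^2}$, whatever the similarities between the pools.

## 4 Attacks on similar models

We now show how far Theorem 2 could be improved.

**Theorem 4.** Let $\varepsilon\le1/4$ and $n\varepsilon\ge C$. In each case below, there are a distribution, a pool, and an analyst who overfits with probability at least $0.9$.

**(a)** For $e^{-n\varepsilon}\le\beta\le\varepsilon$, the pool is a $(1-2\varepsilon-\beta/2,\ \beta)$ pool and

$$
k\le C\,\frac{n\varepsilon\log(1+\varepsilon/\beta)}{\log(n\varepsilon)} .
$$

**(b)** For integer $2\le r\le e^{n\varepsilon}$, the pool is a $(1-2\varepsilon,0)$ pool that is Naive Bayes to order $r$, and

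$$
k\le C\,\frac{r\,n^2\varepsilon^2}{\log(n\varepsilon)} .
$$

All queries belong to the pool, and only the last one depends on earlier answers.

The models are random hash functions on a hard region of mass $4\varepsilon$. The analyst approximately reconstructs the test points in that region and then selects a model that is correct on the reconstruction. Appendix B gives the details.

Let $k^*(n,\varepsilon,\eta,\beta)$ be the largest $k$ such that no analyst overfits any $(\eta,\beta)$ pool with probability above $1/2$.

**Corollary 5.** Suppose $\varepsilon\ge C\sqrt{\log(n)/n}$, $\ 1/2\le\eta\le1-5\varepsilon$, and $0\le\beta\le\varepsilon$. Then

$$
c\min\Big\{\log\Big(1+\frac\varepsilon\beta\Big),\frac{n\varepsilon^2}{1-\eta}\Big\}
\ \le\ \frac{k^*\log n}{n\varepsilon}\ \le\
C\min\Big\{\log\Big(1+\frac\varepsilon\beta\Big),\,n\varepsilon\Big\}.
$$

*Proof.* The left inequality follows from Theorem 2. For the right one, apply Theorem 4 with tolerance $2\varepsilon$. Use part (a) if $\beta\ge e^{-2n\varepsilon}$, and part (b) with $r=2$ otherwise. Since $n\varepsilon\ge\sqrt n$, the number of queries is as required.

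It remains to adjust the level. The construction gives an $(\eta_0,\beta)$ pool with $\eta_0\in[1-5\varepsilon,1-4\varepsilon]$, and all its queries vanish at a point of mass $1-8\varepsilon$. Let $\pi=\eta_0-\eta$. Move mass $2\pi\le1-8\varepsilon$ from that point to the uniform distribution on $\{0,1\}^{\mathcal F}$, and let each query read its own coordinate there. Every similarity drops by exactly $\pi$.

Run the attack using the old queries, extended by zero, as auxiliary queries, and submit the new version of the final query. Its choice does not depend on the new bits, so its number of errors in the new region is $\mathrm{Bin}(n,\pi)$. By Hoeffding's inequality, the analyst overfits by $\varepsilon$ with probability at least $0.9-e^{-2n\varepsilon^2}>1/2$. ∎

## 5 Similarity with a Naive Bayes assumption

Mania et al. obtain their largest numerical gains from the Naive Bayes assumption, which specifies the joint law of all the models. It is natural to ask what remains if only agreements among $r$ models at a time are known. For an adaptive analyst, the benefit is linear in $r$.

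**Theorem 6.** Let $\mathcal F$ be Naive Bayes to order $r\ge2$ with similarity $\eta$, and suppose $\Lambda\ge C\log(nr)$. If $k\le c\,r\,n\varepsilon\Lambda/\log n$, then every analyst overfits with probability at most $4e^{-cn\varepsilon^2}$.

The proof is in Appendix C. The pool of Theorem 4(b) has $\Lambda=n\varepsilon/2$. Hence, when $n\varepsilon^2\ge C$ and $\log r\le cn\varepsilon$, our attack on that pool is optimal up to an absolute constant. Theorem 6 and Theorem 4(b), the latter applied with tolerance $(1-\eta)/2$, give the last row of Table 1.

## 6 Conclusions and future work

At fixed tolerance and similarity level, narrowing the spread raises the life of a test set from order $n/\log n$ to order $n^2/\log n$ exact evaluations. Our examples show that neither equal similarities nor the Naive Bayes law to any fixed order can guarantee more.

Several questions remain. When $\beta$ is exponentially small and $\varepsilon\ll1-\eta$, Corollary 5 leaves a gap of order $(1-\eta)/\varepsilon$ that we have not closed. Our constants are too weak to give numerical guarantees at the size of ImageNet. Finally, our hypothesis, like the adaptive hypothesis of [15], concerns the whole pool, including models that are never evaluated. We have not measured the spread of the pools that arise in practice.

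## A Proofs for Section 3

### Proof of Lemma 3

Fix the analyst's randomness. Partition $[n]$ into blocks $B_1,B_2,B_3$, each of size at least $n/4$. Say that $h$ *wins* a block $B$ if

$$
\prod_{i\in B}(1+h(z_i))\ge e^{4a}.
$$

The product has mean one, so a fixed $h$ wins with probability at most $e^{-4a}$. Set $\tau=e^{-3a}$.

**Step 1: many simultaneous wins are very unlikely.** We claim that for every block $B$ and every fixed $\mathcal L\subseteq\mathcal H$ of size $N\ge e^{5a}$,

$$
\mathbb P(\text{at least }\tau N/2\text{ members of }\mathcal L\text{ win }B)\le e^{-\rho a/4}. \tag{4}
$$

Relabel the points of $B$ as $z_1,\dots,z_{|B|}$. Let $G_h(i)$ be the product of the first $i$ factors $1+h(z_j)$, frozen once it is at least $e^{4a}$. Define $V_i=1+N^{-1}\sum_{h\in\mathcal L}G_h(i)$. Then $V_0=2$ and $V_i=V_{i-1}(1+Y_i)$, where

$$
Y_i=\sum_{h\in\mathcal L}w_{i,h}h(z_i),\qquad
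w_{i,h}=\frac{G_h(i-1)\,\mathbf 1\{G_h(i-1)<e^{4a}\}}{NV_{i-1}} .
$$

These weights are $a$-flat and depend only on $z_1,\dots,z_{i-1}$. Applying (2) successively gives $\mathbb E\exp(\rho\sum_iY_i)\le e^{\rho a/4}$.

On the event in (4), we have $V_{|B|}\ge\tau e^{4a}/2=e^a/2$. Therefore

$$
\sum_iY_i\ge\log(V_{|B|}/V_0)\ge a-\log4\ge a/2,
$$

and Markov's inequality proves (4).

**Step 2: the lists are short.** For the analysis, reveal each answer as three block counts, one at a time. This gives a tree of depth $3k$ with at most $(n+1)^{3k}$ leaves. Discard nodes of probability zero. By induction, the test sets that reach a node $\nu$ form a product $R_1(\nu)\times R_2(\nu)\times R_3(\nu)$, and passing to a child changes only one factor. In particular, the blocks are independent given $\nu$. Define the lists

$$
\mathcal L_j(\nu)=\{h:\ \mathbb P(h\text{ wins }B_j\mid R_j(\nu))>\tau\}.
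$$

All three lists are empty at the root.

Call $\nu$ *typical* if it is reached with probability at least $\kappa=e^{-a}(n+1)^{-3k}$. Except with probability $e^{-a}$, the leaf reached is typical, and hence so are all its ancestors.

Suppose that $\nu$ is typical and $|\mathcal L_j(\nu)|\ge e^{5a}$. Given $R_j(\nu)$, the fraction of this list that wins $B_j$ has mean above $\tau$. It is therefore at least $\tau/2$ with conditional probability at least $\tau/2$. The unconditional probability of that event is at least

$$
\kappa\tau/2>e^{-5a}(n+1)^{-3k}\ge e^{-\rho a/4},
$$

because $5a$ and $3k\log(n+1)$ are both at most $\rho a/8$. This contradicts (4). Thus every list at a typical node has fewer than $e^{5a}$ members.

**Step 3: $\hat h$ rarely wins all three blocks.** Call $h$ *new* at $\nu$ if it is on a list at $\nu$ and on no list at the parent of $\nu$. A new function is on the list of the block whose count was just revealed, and on neither of the other two.

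By conditional independence, given a typical node $\nu$, the probability that some function new at $\nu$ wins all three blocks is at most $e^{5a}\tau^2=e^{-a}$. The probabilities of reaching the non-root nodes sum to $3k$. These events therefore have total probability at most $3ke^{-a}$.

The leaf determines $\hat h$. If $\hat h$ is on a list at the leaf, it was new somewhere along the path. Otherwise, it wins all three blocks with conditional probability at most $\tau^3\le e^{-a}$. Including the chance of an atypical leaf, we get

$$
\mathbb P(\hat h\text{ wins all three blocks})\le(3k+2)e^{-a}\le5ke^{-a}. \tag{5}
$$

**Step 4: a large total is shared among the blocks.** The analyst sees only total counts, so $\hat h$ is a function of the unordered sample. Condition on an unordered sample in the event of (3), and write $T=\sum_i\hat h(z_i)$.

The sum $T_j$ over $B_j$ is obtained by sampling without replacement. Its mean is at least $T/4$, and its variance is at most

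$$
\frac{|B_j|}n\sum_i\hat h(z_i)^2\le\frac{|B_j|}{n}\cdot\frac T{16}.
$$

By Chebyshev's inequality, all three $T_j$ are at least $T/8$, except with probability $4/T\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we then have

$$
\sum_{i\in B_j}\log(1+\hat h(z_i))\ge T/8-T/16\ge4a\quad\text{for each }j.
$$

Hence the probability in (3) is at most twice that in (5). ∎

### From queries to Lemma 3

Let $\bar q$ be the average of the queries in $\mathcal F$. Define

$$
\lambda=2^{-17}\varepsilon/\gamma,\qquad a=\frac{n\lambda\varepsilon}{128}=2^{-24}\Lambda,\qquad
Y_w=\sum_{q\in\mathcal F}w_q(q-\bar q),
$$

and let $\psi(x)=e^{|x|}-1-|x|$. For $a$-flat $w$ we have $|Y_w|\le1$. We can also write $Y_w=\sum_q\alpha_qq$, where $\alpha$ is $w$ with its average entry subtracted. Then

$$
\sum_q\alpha_q=0,\qquad\|\alpha\|_1\le2,\qquad\|\alpha\|_2^2\le\|w\|_2^2\le e^{-a}. \tag{6}
$$

**Lemma 7.** Suppose that all similarities in $\mathcal F$ are at least $\eta$ and that $a\ge3$. Let $\theta\ge40\lambda$ satisfy $\mathbb E\psi(\theta Y_w)\le\theta\varepsilon/512$ for all $a$-flat $w$. If $k\log(n+1)\le n\varepsilon\theta/3072$, then every analyst overfits with probability at most $3e^{-n\varepsilon^2/2}+30ke^{-a}$.

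*Proof.* For each of the three functions $\sigma\in\{1,-1,1-2\bar q\}$, consider the family

$$
h_{\sigma,q}=\lambda\big(\sigma(q-\bar q)-\mathbb E_{\mathcal D}[\sigma(q-\bar q)]\big),\qquad q\in\mathcal F,
$$

where $\sigma(q-\bar q)$ is a pointwise product. Set $\rho=\theta/\lambda$. Using $|\sigma|\le1$ and $e^x\le1+x+\psi(x)$, we obtain

$$
\log\mathbb E\,e^{\theta(\sigma Y_w-\mathbb E[\sigma Y_w])}\le\mathbb E\psi(\theta Y_w)\le\frac{\theta\varepsilon}{512}=\frac{\rho a}{4n}.
$$

Also $\rho a/24=n\varepsilon\theta/3072$. So Lemma 3 applies to each of the three families.

Let $\hat q$ be the evaluated member of $\mathcal F$ with the largest absolute deviation, or any fixed member if none was evaluated. It is determined by the answers. Write $g=\hat q-\bar q$. By Hoeffding's inequality, except with probability $3e^{-n\varepsilon^2/2}$,

$$
|(\mathbb E_S-\mathbb E_{\mathcal D})[\bar q]|\le\varepsilon/2
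\quad\text{and}\quad
(\mathbb E_S-\mathbb E_{\mathcal D})[\bar q(1-\bar q)]\le\varepsilon/2 .
$$

Suppose that these bounds hold and the analyst overfits. Then

$$
\Delta:=\max_\sigma(\mathbb E_S-\mathbb E_{\mathcal D})[\sigma g]\ge\varepsilon/2 .
$$

Jensen's inequality gives $\mathbb E_{\mathcal D}[g^2]\le1-\eta\le\gamma$. Because $\hat q$ is binary, $g^2=(1-2\bar q)g+\bar q(1-\bar q)$, and so $\mathbb E_S[g^2]\le\gamma+2\Delta$. For the maximizing $\sigma$, the function $h=h_{\sigma,\hat q}$ satisfies

$$
n\mathbb E_S[h]=n\lambda\Delta\ge64a,\qquad
\mathbb E_S[h^2]\le4\lambda^2(\gamma+\Delta)\le\lambda\Delta/16 .
$$

The last step uses $\lambda\gamma\le2^{-16}\Delta$ and $\lambda\le2^{-17}$. Thus the event in (3) occurs for one of the three families. ∎

### Proof of Theorem 2

We may assume $\beta\le1-\eta$, since replacing a larger $\beta$ by $1-\eta$ preserves the hypotheses. For small $c$, the number of exceptions satisfies $N_0\le e^{a/2}$.

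Let $d(q,q')=\mathbb P(q(z)\ne q'(z))$ and $d_0=1-\eta-\beta/2$. For distinct queries, $|d(q,q')-d_0|$ is at most $\beta/2$ for ordinary pairs and at most $\gamma$ for exceptional pairs. By (6),

$$
\begin{aligned}
\mathbb E[Y_w^2]&=-\frac12\sum_{q\ne q'}\alpha_q\alpha_{q'}\,d(q,q')\\
&\le\frac{d_0}2\|\alpha\|_2^2+\frac\beta4\|\alpha\|_1^2+\frac{\gamma N_0}2\|\alpha\|_2^2
\ \le\ \beta+\gamma e^{-a/2}=:v .
\end{aligned}
$$

Choose $\theta=\log(1+\varepsilon/(512v))$. Since $|Y_w|\le1$,

$$
\mathbb E\psi(\theta Y_w)\le v\psi(\theta)\le v\theta(e^\theta-1)=\theta\varepsilon/512 .
$$

Moreover, $v\le2\gamma$ implies $\theta\ge2^{-11}\varepsilon/\gamma\ge40\lambda$.

It remains to bound $\theta$ from below. If $\beta\ge\gamma e^{-a/2}$, concavity gives $\theta\ge2^{-10}\log(1+\varepsilon/\beta)$. Otherwise,

$$
\theta\ge a/2-\log(1024\gamma/\varepsilon)\ge a/4,
$$

because $\gamma/\varepsilon=n\varepsilon/\Lambda\le n$ and $\Lambda\ge C\log n$. In both cases, the assumed bound on $k$ implies the one in Lemma 7. Finally, $k\le n^2$, so $30ke^{-a}\le e^{-a/2}\le e^{-cn\varepsilon^2}$. ∎

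## B Proofs for Section 4

We prove the two parts of Theorem 4 together.

**The pool.** Set $m=\lceil8n\varepsilon\rceil$ and $K=2\cdot4^m$. Let $\Omega=[M]\times\mathbb F_2^d$, with $M$ and $d$ chosen below, and call $\{x\}\times\mathbb F_2^d$ a *cell*. The distribution puts mass $4\varepsilon$ uniformly on $\Omega$ and the rest on a point $\star$. For $j\in[K]$, define

$$
q_j(\star)=0,\qquad q_j(x,y)=\langle u_{j,x},y\rangle+b_{j,x}\pmod 2,
$$

where all $u_{j,x}\in\mathbb F_2^d$ and $b_{j,x}\in\mathbb F_2$ are independent and uniform. These are losses of binary classifiers when every label is zero.

For part (a), take $d=0$ and $M=\lceil2^{12}m\varepsilon^2/\beta^2\rceil$. Each population error and each pairwise disagreement is distributed as $4\varepsilon\,\mathrm{Bin}(M,\frac12)/M$. By Hoeffding's inequality, all of them lie within $\beta/2$ of $2\varepsilon$, except with probability $2K^2e^{-128m}\le0.01$.

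For part (b), take $M=2^{12}m^2$ and $d=\lceil r\log_2K+\log_2M\rceil+7$. Except with probability $MK^r2^{-d}\le0.01$, in each cell $x$ any $r$ of the vectors $u_{j,x}$ are linearly independent. Any $r$ queries are then independent fair bits on each cell. The pool is thus Naive Bayes to order $r$, with $p_w=4\varepsilon$ and $p_x=1/2$.

In both cases, with probability at least $0.99$ the pool is *valid*: it has the required structure, and every population error is at least $3\varepsilon/2$.

**The sample.** Let $\mu$ be the multiset of test points in $\Omega$. A *repeat* is a test point whose cell contains an earlier test point. A multiset is *simple* if each cell contains at most one distinct point of it.

By Chebyshev's inequality, $|\mu|\le m$ except with probability $1/(4n\varepsilon)\le0.01$. Given this, the expected number of repeats is at most $m^2/(2M)$. This is at most $2^{-13}m$ in case (a), where every multiset is simple, and equals $2^{-13}$ in case (b). Markov's inequality shows that, with probability at least $0.98$, the multiset $\mu$ is simple, has size at most $m$, and has at most $n\varepsilon/4$ repeats. Fix such a sample. The probabilities in the next two steps are over the random pool, without conditioning on validity.

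**Reconstruction.** There are $H=\binom{|\Omega|+m}m$ multisets in $\Omega$ of size at most $m$. The analyst evaluates the first

$$
k_0=\left\lceil\frac{4\log(100H)}{\log(n\varepsilon)}\right\rceil
$$

queries, and picks any simple multiset $\mu'$ of size at most $m$ consistent with the answers.

We have $\log H\le m\log(e(1+|\Omega|/m))$. This is $O(n\varepsilon\log(1+\varepsilon/\beta))$ in case (a) and $O(rn^2\varepsilon^2)$ in case (b), so $k_0+1$ obeys the stated bounds. The restrictions on $\beta$ and $r$ also ensure $k_0\le4^m$ when $n\varepsilon\ge C$.

Fix a simple multiset $\mu''$ that differs from $\mu$ in $s\ge n\varepsilon/4$ cells. For a single query $q_j$, the difference between their error counts has the form

$$
\frac{|\mu|-|\mu''|}2+\sum_x\xi_x(-1)^{b_{j,x}},
$$

where $\xi_x$ depends only on $u_{j,x}$. If the multiplicities in cell $x$ differ, then $\xi_x\ne0$. If they agree but the points $y,y''$ differ, then $\xi_x\ne0$ exactly when $\langle u_{j,x},y-y''\rangle=1$. The number $s'$ of nonzero coefficients therefore stochastically dominates $\mathrm{Bin}(s,\frac12)$.

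Erdős's inequality [10] states that a sum of $s'$ nonzero reals with independent uniform signs takes any given value with probability at most $\binom{s'}{\lfloor s'/2\rfloor}2^{-s'}\le(s'+1)^{-1/2}$. By Jensen's inequality, the two counts agree with probability at most

$$
\Big(\mathbb E\frac1{1+\mathrm{Bin}(s,1/2)}\Big)^{1/2}\le\Big(\frac2{s+1}\Big)^{1/2}\le(n\varepsilon)^{-1/4},
$$

where we used $n\varepsilon\ge64$. The queries are drawn independently. A union bound shows that, except with probability $H(n\varepsilon)^{-k_0/4}\le0.01$, the multiset $\mu'$ differs from $\mu$ in fewer than $n\varepsilon/4$ cells.

**Selection.** The last $4^m$ queries are independent of $\mu'$. Since $\mu'$ is simple, each of them vanishes on $\mu'$ with probability at least $2^{-m}$. At least one does so, except with probability $e^{-2^m}\le0.01$. The analyst finds it without using the test set and submits it.

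This query errs on $S$ only in cells where $\mu$ and $\mu'$ differ. Counting repeats, these cells hold at most $n\varepsilon/2$ test points. Its test error is therefore at most $\varepsilon/2$, while its population error in a valid pool is at least $3\varepsilon/2$.

With probability at least $0.95$ over the pool and the sample, the pool is valid and the attack succeeds. Hence the attack succeeds with probability at least $0.95$ for some fixed valid pool. ∎

## C Proofs for Section 5

We prove Theorem 6 with the notation of Appendix A. Replacing $r$ by $r-1$ if necessary, assume that $r$ is even.

For even $s\le r$, the moment $\mathbb E[Y_w^s]$ depends only on the joint laws of at most $r$ queries. We may therefore compute it under the full Naive Bayes law. There, (6) gives $Y_w=W\sum_q\alpha_q(X_q-p_x)$. Symmetrizing with independent uniform signs $\zeta_q$ yields

$$
\mathbb E[Y_w^s]\le\mathbb E\Big(\sum_q\alpha_q\zeta_q\Big)^s\le(s-1)!!\,\|\alpha\|_2^s\le(se^{-a})^{s/2}.
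$$

Take $\theta=ra/8$. Since $a\le n$ and $\Lambda\ge C\log(nr)$, we have $\theta\ge1\ge40\lambda$ and $\theta^2r\le e^{a/2}$. Considering $|\theta Y_w|\le1$ and $|\theta Y_w|>1$ separately gives

$$
\psi(\theta Y_w)\le(\theta Y_w)^2+e^\theta(\theta Y_w)^r .
$$

Consequently,

$$
\mathbb E\psi(\theta Y_w)\le e^{-a/2}+e^{ra/8}e^{-ra/4}\le2e^{-a/4}\le\theta\varepsilon/512,
$$

where the last step uses $\varepsilon\ge\Lambda/n\ge1/n$.

Lemma 7 now applies to every $k\le c\,r\,n\varepsilon\Lambda/\log n$. Such a $k$ is at most $rn^2$, so $30ke^{-a}\le e^{-a/2}\le e^{-cn\varepsilon^2}$. ∎
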